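\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cx}{\mathbb{C}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Exact Relaxations for Nonconvex DRO]
{Exact Semidefinite Relaxations for Nonconvex Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider distributionally robust optimization (DRO) given by polynomials and a moment ambiguity set. Nie and Zhong proved that a linear conic relaxation is tight for SOS-convex problems, and asked for an equivalent linear conic problem in the nonconvex case. We construct one for every DRO that has a minimizer. It is a single semidefinite program, its coefficients are affine functions of the input, and its order is given by a formula in the dimensions and degrees. No convexity, constraint qualification, compactness or genericity is assumed. We also give a Moment-SOS algorithm with finite termination. The constraints of our relaxations depend on the objective, and we show that this is unavoidable, even for convex problems.
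\end{abstract}

\maketitle

\section{Introduction}

In distributionally robust optimization (DRO), a decision $x\in\re^n$ has to satisfy an expectation constraint for a whole family of distributions of a random vector $\xi\in\re^p$. We study the problem
\begin{equation}\label{dro}
\left\{\begin{array}{cl}
\min\limits_{x\in X} & f(x)\\
\st & \mathbb{E}_\mu[h(x,\xi)]\ge 0\quad\text{for all }\mu\in\mc{M},
\end{array}\right.
\end{equation}
with optimal value $f_{min}$. Here $f,h$ are polynomials and
\[
\begin{gathered}
X=\{x: c(x)\ge0\},\qquad S=\{\xi: g(\xi)\ge 0\}\neq\emptyset,\\
\mc{M}=\{\mu:\ \operatorname{supp}(\mu)\subseteq S,\ \mathbb{E}_\mu([\xi]_d)\in Y\},
\end{gathered}
\]
for polynomial tuples $c=(c_1,\dots,c_m)$ and $g=(g_1,\dots,g_{m_1})$. The vector $[\xi]_d$ lists the monomials of degree at most $d$, and $Y$ is any semialgebraic set. Write $h(x,\xi)=h(x)^T[\xi]_d$ and let $K$ be the convex cone generated by the vectors $\mathbb{E}_\mu([\xi]_d)$, $\mu\in\mc{M}$. The robust constraint says that $h(x)$ lies in the dual cone $K^*$.

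Let $t\ge1$ be such that $f,c,h$ have degree at most $2t$ in $x$. Nie and Zhong \cite{NZ} replace the monomials in $x$ by a moment vector $w$ and obtain the relaxation
\begin{equation}\label{nz}
\left\{\begin{array}{cl}
\min & \ip{f}{w}\\
\st & \ip{h}{w}\in K^*,\quad w_0=1,\\
& M_t[w]\succeq0,\quad L^{(t)}_{c_i}[w]\succeq 0\ \ (i=1,\dots,m);
\end{array}\right.
\end{equation}
see Section~\ref{sec:pre} for the notation. Their main result is that \eqref{nz} is tight if $f$, all $-c_i$ and all $-\mathbb{E}_\mu[h(\cdot,\xi)]$ are SOS-convex. In that case their algorithm returns a minimizer, provided it terminates and two duality assumptions hold \cite[Theorems 3.4 and 4.3]{NZ}. Without SOS-convexity, they certify a solution when its moment matrix happens to have rank one. They end by asking how to relax a nonconvex DRO to an equivalent linear conic problem, and they note that convex data which are not SOS-convex already cause difficulty.

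Related work gives partial answers. The case where $h$ is linear in $x$ is treated in \cite{NYZZ}. For nonconvex constraints with a universal quantifier, Hu, Klep and Nie \cite{HKN} give a hierarchy that converges asymptotically. Guo, Guo and Li \cite{GGL} extend the SOS-convex theory of such constraints to a class of polynomials satisfying a Jensen-type inequality, with finite convergence under a rank condition. Finite convergence is also known for polynomial matrix inequalities under nondegeneracy and second order conditions \cite{HuangNie}, and for convex problems without uncertainty under conditions on the Hessian \cite{dKL,DL}.

The work closest to ours in method concerns ordinary polynomial optimization. There one obtains tight relaxations by adding optimality conditions as equations, under regularity assumptions \cite{NDS,NieJac}. Singular problems have been approached by decomposing the singular locus \cite{Mai} and by solving nearby regular problems \cite{BHP}. These results do not apply directly to \eqref{dro}, which has infinitely many constraints and a worst-case distribution that moves with $x$.

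\subsection*{Contributions}
We answer the question of Nie and Zhong, assuming only that the minimum in \eqref{dro} is attained. The main device is a system of linear equations on the moments. It comes from the gradient of a Lagrangian in which the constraints on $x$ and on $\mu$ are both penalized. The penalty parameters are treated as variables and may have negative exponents. Passing to the limit then becomes a linear condition: monomials that tend to zero get zero moments. Multipliers are allowed to diverge, so no constraint qualification is needed.

Our results are as follows.
\begin{itemize}
\item Every DRO \eqref{dro} with a minimizer is equivalent to one semidefinite program (SDP) of an explicit order $k^*$. Every optimizer of this SDP is flat, and its atoms are global minimizers (Theorem~\ref{thm:main}).

\item If the DRO is merely convex on $X$, it suffices to raise the order of \eqref{nz} and add the linear equations (Corollary~\ref{cor:convex}).

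\item We give an algorithm that starts at a low order and stops after finitely many loops, with no assumption on duality gaps or ranks (Theorem~\ref{thm:alg}).

\item There is a convex DRO, with $K^*$ semidefinite representable, for which no hierarchy with objective-independent semidefinite constraints is tight for all linear objectives (Theorem~\ref{thm:neg}). For a class of losses that includes this example, one matrix inequality on $S$ restores tightness at the original order $t$ (Theorem~\ref{thm:loss}).
\end{itemize}

Several ingredients are classical. Deforming a polynomial system and keeping the lowest coefficient in the deformation parameter is a standard tool of elimination theory and of the critical point method \cite{Canny,BPR}. Deriving optimality conditions from a quadratic penalty is as in \cite{McShane}. The arguments on finite varieties follow \cite{Laurent}. Quantifier elimination already solves \eqref{dro} in singly exponential time \cite{BPR}, and we claim no better running time. What is new is the formulation: the SDP is written down directly from the input, without solving equations or distinguishing cases.

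Section~\ref{sec:pre} collects background. Section~\ref{sec:conic} constructs tight linear conic relaxations. Section~\ref{sec:sdp} contains the SDP and the algorithm. Section~\ref{sec:indep} studies constraints that do not depend on the objective, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
For $a\in\re$ put $a_-=\max\{-a,0\}$. For a vector $v$ of variables, $\re[v]_k$ is the space of polynomials of degree at most $k$, and $\Sigma[v]_{2k}$ is the cone of sums of squares (SOS) in $\re[v]_{2k}$. A truncated multi-sequence (tms) $w=(w_\alpha)$ of degree $2k$ defines a linear functional on $\re[v]_{2k}$ by $\ip{v^\alpha}{w}=w_\alpha$. We apply it entrywise to vectors and matrices, and put $\pi(w)=\ip{v}{w}$. We write $w\perp E$ if the functional vanishes on $E$. Localizing and moment matrices are
\[
L^{(k)}_q[w]=\ip{q\,[v]_j[v]_j^T}{w}\ \text{ with } j=k-\lceil \deg(q)/2\rceil,
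\qquad M_k[w]=L_1^{(k)}[w].
\]
A polynomial $q$ is SOS-convex if $\nabla^2q=QQ^T$ for a matrix polynomial $Q$. If such a $q$ has degree at most $2k$, then by \cite{Las09}
\begin{equation}\label{jensen}
q(\pi(w))\le\ip{q}{w}\quad\text{whenever } w_0=1,\ M_k[w]\succeq0 .
\end{equation}

We use the following degree bounds.

\begin{theorem}\label{thm:bounds}
Let $V\subseteq\cx^N$ be the common zero set of at most $N$ real polynomials $F_j$ of degree at most $D$, where $D\ge3$.
\begin{enumerate}
\item[(i)] \textup{(\cite{Heintz})} The degrees of the irreducible components of $V$ sum to at most $D^N$. If a coordinate projection of a component $C$ is not Zariski dense, it lies in a hypersurface of degree at most $\deg C$.
\item[(ii)] \textup{(\cite{Kollar})} If a real polynomial $Q$ vanishes on $V$, then $Q^e=\sum_ja_jF_j$ with $e\le D^N$ and real polynomials $a_j$ such that $\deg(a_jF_j)\le(1+\deg Q)D^N$.
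\end{enumerate}
\end{theorem}

Next we describe $K^*$ by equations. Every semialgebraic set is the projection of a real algebraic set, so we take $Y$ in the form
\[
Y=\{y:\ b(y,s)=0\text{ for some real vector } s\}
\]
with a polynomial tuple $b$. For instance, $A(y)\succeq0$ becomes $A(y)=ss^T$ with a square matrix $s$. Let $r=\binom{p+d}{d}$. By the Richter--Tchakaloff theorem \cite{BT}, the moments up to degree $d$ of a measure on $S$ are those of a measure with at most $r$ atoms in $S$. Let $G(z)=0$ be the system
\[
y=\sum_{j=1}^r\theta_j^2[\xi^{(j)}]_d,\qquad
g_i(\xi^{(j)})=\sigma_{ij}^2\ \ (i\le m_1,\ j\le r),\qquad b(y,s)=0
\]
in the variables $z=(y,s,\theta,\sigma,\xi^{(1)},\dots,\xi^{(r)})$. Write $y(z)$ for the subvector $y$ of $z$. The vectors $\mathbb{E}_\mu([\xi]_d)$, $\mu\in\mc{M}$, are exactly the $y(z)$ for real zeros $z$ of $G$. Hence
\begin{equation}\label{Kdual}
K^*=\{q\in\re^r:\ q^Ty(z)\ge0\text{ for all real $z$ with } G(z)=0\}.
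\end{equation}

Let $n_1$ and $m_2$ be the lengths of $z$ and $G$. From now on we fix
\begin{equation}\label{const}
\begin{gathered}
D=3+\max\{2t,\ d+2,\ \deg g,\ \deg b\},\\
N=2n+m+3+(n+1)(1+n_1+m_2),\qquad k^*=2ND^{2N}.
\end{gathered}
\end{equation}

We call a tms $w$ with $M_k[w]\succeq0$ \emph{flat} if $\rank M_j[w]=\rank M_{j-t}[w]$ for some $j\in[D,k]$. Its truncation to degree $2j$ then has a unique representing measure. This measure is finitely atomic, and it is supported in $X$ if all $L^{(k)}_{c_i}[w]\succeq0$ \cite{CF}. The atoms can be computed by linear algebra \cite{HL}.

\section{Tight linear conic relaxations}\label{sec:conic}

\subsection{Equations for limits of critical points}
Let $v=(v_1,\dots,v_l)$ be the main variables, $u$ a vector of auxiliary variables, and $\eps=(\eps_0,\dots,\eps_{l+2})$ a vector of parameters. Call $\mc{L}\in\re[v,u,\eps]$ \emph{admissible} if it has at most $N$ variables in total, has degree at most $D$, and satisfies
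\begin{equation}\label{tilt}
\partial\mc{L}/\partial\eps_i=v_i\qquad(i=1,\dots,l).
\end{equation}
The gradient $\nabla\mc{L}$ is always taken with respect to $(v,u)$.

A real vector $\eps$ is \emph{$\ell$-small} if $0<\eps_0\le1/\ell$ and $0<\eps_{j+1}\le\eps_j^{\ell}$ for all $j$. A point $\bar v\in\re^l$ is a \emph{limit critical point} of $\mc{L}$ if, for a sequence of integers $\ell\to\infty$, there are real zeros $(v^{(\ell)},u^{(\ell)},\eps^{(\ell)})$ of $\nabla\mc{L}$ with $\eps^{(\ell)}$ $\ell$-small and $v^{(\ell)}\to\bar v$. The vectors $u^{(\ell)}$ may be unbounded.

For $\gamma\in\mathbb{Z}^{l+3}$, write $\gamma\succ0$ if $\gamma\ne0$ and its last nonzero entry is positive. This defines a total order on the group $\mathbb{Z}^{l+3}$. If $\gamma\succ0$, then $\eps^\gamma\to0$ along $\ell$-small vectors as $\ell\to\infty$.

Call a Laurent monomial $v^\alpha u^\beta\eps^\gamma$ \emph{$k$-bounded} if $\alpha,\beta\ge0$, $|\alpha|+|\beta|\le3k$ and all $|\gamma_j|\le k$. Let $\mc{J}_k[\mc{L}]$ be the linear span of
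\begin{itemize}
\item the products of a $k$-bounded monomial and an entry of $\nabla\mc{L}$, and
\item the $k$-bounded monomials $v^\alpha\eps^\gamma$ with $\gamma\succ0$.
\end{itemize}
Generators of the second kind do not contain $u$. Put
\[
\mc{E}_k[\mc{L}]=\mc{J}_k[\mc{L}]\cap\re[v]_{2k}.
\]

This intersection never has to be computed. By linear algebra, $w\perp\mc{E}_k[\mc{L}]$ holds if and only if $w$ extends to a linear functional that vanishes on the listed generators. The extension needs one variable for each monomial occurring in them, so at most $(4k+1)^N$ variables if $k\ge D$. The resulting linear equations have coefficients that are affine in those of $\mc{L}$. We always impose $w\perp\mc{E}_k[\mc{L}]$ in this way.

\begin{lemma}\label{lem:vanish}
Every $q\in\mc{J}_k[\mc{L}]\cap\re[v]$ vanishes at every limit critical point of $\mc{L}$.
\end{lemma}
\begin{proof}
Evaluate $q$ at $(v^{(\ell)},u^{(\ell)},\eps^{(\ell)})$. Generators of the first kind vanish there. Those of the second kind tend to zero, because $v^{(\ell)}$ is bounded.
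\end{proof}

The next two lemmas show that these equations leave only finitely many points, however degenerate $\mc{L}$ is.

\begin{lemma}\label{lem:finite}
Let $\mc{L}$ be admissible. There are nonzero univariate real polynomials $\rho_1,\dots,\rho_l$ of degree at most $D^{2N}$ such that the ideal $I=(\rho_1(v_1),\dots,\rho_l(v_l))$ satisfies $I\cap\re[v]_{2k}\subseteq\mc{E}_k[\mc{L}]$ for all $k\ge k^*$.
\end{lemma}
\begin{proof}
Fix $i\in\{1,\dots,l\}$. Let $V$ be the complex zero set of $\nabla\mc{L}$ in $(v,u,\eps)$-space, and let $C$ be an irreducible component. On the smooth locus of $C$ we have $d\mc{L}=\sum_j(\partial\mc{L}/\partial\eps_j)\,d\eps_j$. Taking the exterior derivative gives
\[
\sum_j d(\partial\mc{L}/\partial\eps_j)\wedge d\eps_j=0 .
\]
Take the wedge product with all $d\eps_j$, $j\ne i$. By \eqref{tilt},
\[
dv_i\wedge d\eps_0\wedge\dots\wedge d\eps_{l+2}=0
\]
on the smooth locus of $C$. So the projection of $C$ to $(v_i,\eps)$-space is not Zariski dense. By Theorem~\ref{thm:bounds}(i), a nonzero polynomial $Q(v_i,\eps)$ of degree at most $D^N$ vanishes on $V$. We may take $Q$ real, since $V$ is invariant under conjugation. By Theorem~\ref{thm:bounds}(ii), a power $Q^e$ of degree at most $D^{2N}$ is a combination of the entries of $\nabla\mc{L}$, with multipliers of degree at most $2D^{2N}\le k$.

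Let $\gamma^*$ be the smallest exponent of $\eps$ in $Q^e$ for the order $\succ$, and let $\rho_i(v_i)\neq0$ be its coefficient. Then $\eps^{-\gamma^*}Q^e-\rho_i$ is a linear combination of monomials $v_i^j\eps^\gamma$ with $\gamma\succ0$. After multiplication by $v^\alpha$ with $|\alpha|\le2k$, these monomials are $k$-bounded, and so are those in the multipliers for $v^\alpha\eps^{-\gamma^*}Q^e$. Hence $v^\alpha\rho_i\in\mc{J}_k[\mc{L}]$.

Finally, division by $\rho_1(v_1),\dots,\rho_l(v_l)$ does not raise the total degree, and it leaves remainder zero on $I$. So $I\cap\re[v]_{2k}$ is spanned by products $v^\alpha\rho_i$ of degree at most $2k$.
\end{proof}

Let $\Gamma=\Gamma(\mc{L})$ be the real zero set of $I$. It is a finite grid that does not depend on $k$. Every class in $\re[v]/I$ has a representative of degree at most $lD^{2N}\le k^*/2$. In particular, for $a\in\Gamma$ there is a polynomial $e_a$ that equals $1$ at $a$, vanishes on the rest of $\Gamma$, and has
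\begin{equation}\label{ea}
\deg e_a\le k^*/2\le k^*-D .
\end{equation}

\begin{lemma}\label{lem:atomic}
Let $\mc{L}$ be admissible and $k\ge k^*$. If $M_k[w]\succeq0$ and $w\perp\mc{E}_k[\mc{L}]$, then $w$ is flat and
\[
w=\sum_{a\in\Gamma}w(a)[a]_{2k},\qquad w(a)=\ip{e_a^2}{w}\ge0 .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:finite}, $w$ induces a linear functional $\Lambda$ on $\re[v]/I$. It is nonnegative on squares, because all classes have representatives of degree at most $k$. By the Cauchy--Schwarz inequality,
\[
\{q:\Lambda(q^2)=0\}=\{q:\Lambda(qq')=0\text{ for all }q'\}.
\]
This set is an ideal on which $\Lambda$ vanishes. If it contains $q^2$, then it contains $q$. So it contains all nilpotents, and $\Lambda$ factors through the reduced algebra, which is a product of $\re^\Gamma$ and copies of $\cx$. In a copy of $\cx$, every element and its negative are squares, so $\Lambda$ vanishes there. This gives the decomposition. By \eqref{ea}, both $M_k[w]$ and $M_{k-t}[w]$ have rank equal to the number of $a$ with $w(a)>0$.
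\end{proof}

\begin{example}
The problem $\min\{x: x^3\ge0\}$ has no KKT point. Take
\[
\mc{L}=x+\eps_0x^2+\eps_1x-2\lambda^2x^3-\eps_2\lambda^4
\]
and put $q=1+\eps_1+2\eps_0x$. Up to constants, the entries of $\nabla\mc{L}$ are $q-6\lambda^2x^2$ and $\lambda(x^3+\eps_2\lambda^2)$. The ideal they generate contains $q(6x^5+\eps_2q)$. Every term of this polynomial other than $6x^5$ has an exponent $\gamma\succ0$. So $x^5\in\mc{E}_k[\mc{L}]$ for large enough $k$, and this equation locates the minimizer.
\end{example}

\subsection{A penalized Lagrangian for the DRO}
We now take $v=x$ and write $\eta=\eps_{n+1}$, $\delta=\eps_{n+2}$. The auxiliary variables are $\lambda\in\re^m$ and $(\omega_j,z_j,\nu_j)\in\re\times\re^{n_1}\times\re^{m_2}$ for $j=0,\dots,n$. Define
\[
\Psi(x,z,\nu)=h(x)^Ty(z)+\eta\|z\|^2+2\nu^TG(z)-\delta\|\nu\|^2
\]
and
\begin{equation}\label{lag}
\begin{split}
\mc{L}={}&f(x)+\eps_0\|x\|^2+\sum_{i=1}^n\eps_ix_i-\sum_{i=1}^m\big(2\lambda_i^2c_i(x)+\eta\lambda_i^4\big)\\
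&-2\sum_{j=0}^n\omega_j^2\,\Psi(x,z_j,\nu_j)-\eta\Big(\sum_{j=0}^n\omega_j^2\Big)^2 .
\end{split}
\end{equation}
By \eqref{const}, this polynomial is admissible. From now on $\mc{L}$ denotes \eqref{lag} and $\Gamma=\Gamma(\mc{L})$.

\begin{prop}\label{prop:limit}
If \eqref{dro} has a minimizer, then some minimizer is a limit critical point of $\mc{L}$. Every isolated point of the set of minimizers is a limit critical point.
\end{prop}
\begin{proof}
For $\eta,\delta>0$ define
\begin{align*}
\varphi(x)&=\min_{z\in\re^{n_1}}\big\{h(x)^Ty(z)+\eta\|z\|^2+\|G(z)\|^2/\delta\big\},\\
\Pi(x)&=\Big(\sum_ic_i(x)_-^2+\varphi(x)_-^2\Big)\big/\eta,\\
F(x)&=f(x)+\eps_0\|x\|^2+\sum_{i=1}^n\eps_ix_i+\Pi(x).
\end{align*}
Since $y(z)$ is linear, the minimum defining $\varphi(x)$ is attained on a compact set $Z(x)$, which is locally bounded in $x$. So $\varphi$ and $F$ are continuous.

\emph{Step 1: local minimizers of $F$ extend to zeros of $\nabla\mc{L}$.}
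Let $x$ be a local minimizer of $F$. Put $\lambda_i^2=c_i(x)_-/\eta$, $\kappa=\varphi(x)_-/\eta$ and
\[
a=\nabla f(x)+2\eps_0x+(\eps_1,\dots,\eps_n)^T-2\sum_i\lambda_i^2\nabla c_i(x).
\]
By Danskin's theorem, the derivative of $F$ at $x$ in a direction $e$ is the maximum of $e^Ta'$ over the compact set of vectors
\[
a'=a-2\kappa\nabla_x\big(h(x)^Ty(z)\big),\qquad z\in Z(x).
\]
This derivative is nonnegative for all $e$, so $0$ lies in the convex hull of that set. By Carath\'eodory's theorem there are $z_0,\dots,z_n\in Z(x)$ and $\omega_j$ with
\[
\sum_j\omega_j^2=\kappa,\qquad a=2\sum_j\omega_j^2\nabla_x\big(h(x)^Ty(z_j)\big).
\]
Thus $\nabla_x\mc{L}=0$. Put $\nu_j=G(z_j)/\delta$. At $(x,z_j,\nu_j)$ we have $\Psi=\varphi(x)$ and $\nabla_\nu\Psi=0$. We also have $\nabla_z\Psi=0$ there, because $z_j\in Z(x)$. So $\nabla_{\nu_j}\mc{L}$ and $\nabla_{z_j}\mc{L}$ vanish. Finally,
\[
\partial_{\lambda_i}\mc{L}=-4\lambda_i\big(c_i(x)+c_i(x)_-\big)=0,\qquad
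\partial_{\omega_j}\mc{L}=-4\omega_j\big(\varphi(x)+\varphi(x)_-\big)=0 .
\]

\emph{Step 2: two properties of the penalty.}

(a) Suppose $x\to\bar x$ and $\eta\to0$ along a sequence, with arbitrary $\delta>0$, and $\Pi(x)$ stays bounded. Then $\bar x$ is feasible. Indeed, $c_i(x)_-\to0$ and $\varphi(x)_-\to0$. For each real zero $z$ of $G$ we have $h(x)^Ty(z)+\eta\|z\|^2\ge-\varphi(x)_-$. In the limit, \eqref{Kdual} gives $h(\bar x)\in K^*$.

(b) If $x$ is feasible and $\eta$ is fixed, then $\Pi(x)\to0$ as $\delta\to0$. Otherwise $\varphi(x)\le-\beta<0$ along a sequence $\delta\to0$. The corresponding points of $Z(x)$ are bounded and satisfy $\|G(z)\|^2=O(\delta)$. An accumulation point has $G(z)=0$ and $h(x)^Ty(z)\le-\beta$, contrary to \eqref{Kdual}.

\emph{Step 3: passing to the limit.}
Let $x^*$ be a minimizer of \eqref{dro} and $B$ a closed ball containing it. For $\ell\ge2$ put $\eps_0=1/\ell$ and $\eps_j=\eps_{j-1}^\ell$ for $1\le j\le n$. Choose $\eta\le\eps_n^\ell$ such that
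\begin{equation}\label{lower}
f+\Pi\ge f_{min}-\eps_0^2\quad\text{on $B$, for all }\delta>0 .
\end{equation}
This is possible, since otherwise (a) and the compactness of $B$ would give a feasible point with $f\le f_{min}-\eps_0^2$. By (b), choose $\delta\le\eta^\ell$ with $\Pi(x^*)\le\eps_0^2$. The vector $\eps$ is $\ell$-small.

Let $x^{(\ell)}$ minimize $F$ on $B$. Comparing with $x^*$ gives
\[
f(x^{(\ell)})+\Pi(x^{(\ell)})+\eps_0\|x^{(\ell)}\|^2\le f_{min}+\eps_0\|x^*\|^2+O(\eps_0^2).
\]
Pass to a subsequence with $x^{(\ell)}\to\bar x$. By this inequality and (a), $\bar x$ is a minimizer of \eqref{dro}. Combining the inequality with \eqref{lower} and dividing by $\eps_0$ gives $\|\bar x\|\le\|x^*\|$.

If $B=\{x:\|x\|\le\|x^*\|+1\}$, then $\bar x$ is interior to $B$. If $B$ is centered at $x^*$ and contains no other minimizer, then $\bar x=x^*$ is interior to $B$. In both cases $x^{(\ell)}$ is eventually a local minimizer of $F$ on $\re^n$. By Step~1, $\bar x$ is a limit critical point.
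\end{proof}

\subsection{The relaxations}
For $k\ge t$, consider the linear conic problem
\begin{equation}\label{conic}
\left\{\begin{array}{cl}
\min & \ip{f}{w}\\
\st & \ip{y^Th(x)\,[x]_{k-t}[x]_{k-t}^T}{w}\succeq0\quad\text{for all }y\in K,\\
& M_k[w]\succeq0,\quad L^{(k)}_{c_i}[w]\succeq0\ \ (i=1,\dots,m),\\
& w_0=1,\quad w\perp\mc{E}_k[\mc{L}].
\end{array}\right.
\end{equation}
The top left entry of the first constraint gives $\ip{h}{w}\in K^*$. So \eqref{conic} is at least as strong as \eqref{nz} at every order.

\begin{theorem}\label{thm:conic}
Suppose \eqref{dro} has a minimizer. The value of \eqref{conic} is at most $f_{min}$ for all $k\ge t$. For $k\ge k^*$ it equals $f_{min}$, it is attained, and every optimizer is flat, with atoms that are minimizers of \eqref{dro}.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:limit} and Lemma~\ref{lem:vanish}, $[\bar x]_{2k}$ is feasible for some minimizer $\bar x$. Let $k\ge k^*$ and let $w$ be feasible. By Lemma~\ref{lem:atomic}, $w$ is flat and is the moment vector of a probability measure on $\Gamma$. By \eqref{ea}, we can test the matrix inequalities on $e_a$. This gives
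\[
w(a)\,c_i(a)\ge0,\qquad w(a)\,y^Th(a)\ge0\quad(y\in K).
\]
So every atom is feasible for \eqref{dro}. Hence $\ip{f}{w}=\sum_aw(a)f(a)\ge f_{min}$, with equality exactly when all atoms are minimizers.
\end{proof}

For convex problems the original constraint of Nie and Zhong is enough.

\begin{cor}\label{cor:convex}
Suppose \eqref{dro} has a minimizer, the set $X$ is convex, and $f$ and all $-\mathbb{E}_\mu[h(\cdot,\xi)]$, $\mu\in\mc{M}$, are convex on $X$. Replace the first constraint of \eqref{conic} by $\ip{h}{w}\in K^*$. For $k\ge k^*$ the value is still $f_{min}$, and $\pi(w^*)$ is a minimizer of \eqref{dro} for every optimizer $w^*$.
\end{cor}
\begin{proof}
As above, the value is at most $f_{min}$ and every feasible $w$ is the moment vector of a probability measure on $X$. The classical Jensen inequality gives $\pi(w)\in X$, $f(\pi(w))\le\ip{f}{w}$ and $y^Th(\pi(w))\ge y^T\ip{h}{w}\ge0$ for $y\in K$.
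\end{proof}

Raising the order without adding equations does not suffice, even for very regular problems.

\begin{example}
Let $c=1-x_1^2-x_2^2$, let $\mc{M}$ consist of all probability measures on $[-1,1]$, and let
\[
f=2x_2-x_1^2,\qquad h=x_2-2\xi x_1+\xi^2 .
\]
On $X$ the robust constraint reads $x_2\ge x_1^2$, so $f_{min}=0$. Drop $w\perp\mc{E}_k[\mc{L}]$ from \eqref{conic}. We claim that the value is then negative for every $k$.

The feasible set is $\{w\in\mc{Q}^*:w_0=1\}$, where the cone $\mc{Q}$ is generated by the polynomials $q^2$, $q^2c$ and $q^2h(\cdot,\xi)$, with $|\xi|\le1$ and $q$ of unit norm and of the allowed degrees. These generators form a compact set, and each has a positive integral over a small disc around $(0,1/2)$. So $\mc{Q}$ is closed, and a nonnegative value would imply $f\in\mc{Q}$. Such a representation uses finitely many points $\xi_j$. For small $\tau\ne0$, the polynomials $c$ and $h(\cdot,\xi_j)$ are all nonnegative at $(\tau,0)$, whereas $f(\tau,0)<0$. This is a contradiction.
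\end{example}

\section{An equivalent semidefinite program}\label{sec:sdp}

The cone $K^*$ need not be semidefinite representable \cite{Sch}. We first show that it can always be described by an SDP whose coefficients depend affinely on the tested vector. We then build this description into the relaxation.

\subsection{An exact test for the robust constraint}
For $q\in\re^r$, put $v=(z,\tau)$, $l=n_1+1$ and
\[
G_q(v)=\big(G(z),\ 1+\tau^2q^Ty(z)\big).
\]
By \eqref{Kdual}, $q\in K^*$ if and only if $G_q$ has no real zero. The polynomial
\[
\mc{L}_q=\|v\|^2+\sum_{i=1}^l\eps_iv_i+2\nu^TG_q(v)-\eps_{l+2}\|\nu\|^2,
\]
with auxiliary variables $\nu\in\re^{m_2+1}$, is admissible, since $2n_1+m_2+6\le N$.

\begin{prop}\label{prop:test}
\begin{enumerate}
\item[(i)] If $q\notin K^*$, then some real zero of $G_q$ is a limit critical point of $\mc{L}_q$.
\item[(ii)] We have $q\in K^*$ if and only if
\begin{equation}\label{cert}
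1+\sigma+a^TG_q\in\mc{J}_{k^*}[\mc{L}_q]
\end{equation}
for some $\sigma\in\Sigma[v]_{2k^*}$ and some vector $a$ with entries in $\re[v]_D$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) For $\ell$-small $\eps$, let $v^{(\ell)}$ be a global minimizer of
\[
\|v\|^2+\sum_{i=1}^l\eps_iv_i+\|G_q(v)\|^2/\eps_{l+2}.
\]
With $\nu=G_q(v^{(\ell)})/\eps_{l+2}$ it gives a zero of $\nabla\mc{L}_q$. Comparison with a fixed real zero of $G_q$ shows that $v^{(\ell)}$ is bounded and $\|G_q(v^{(\ell)})\|^2=O(\eps_{l+2})$. Any accumulation point is as required.

(ii) If $q\notin K^*$, the left side of \eqref{cert} is positive at the point from (i). So \eqref{cert} fails by Lemma~\ref{lem:vanish}.

Let $q\in K^*$, and let $I$ be the ideal of Lemma~\ref{lem:finite} for $\mc{L}_q$. As $G_q$ has no real zero, $C\|G_q\|^2-1$ is positive on the finite set $\Gamma(\mc{L}_q)$ for some $C>0$. We claim that it is a sum of squares in $\re[v]/I$, which is a product of finite dimensional local algebras. In a factor with residue field $\re$, the element is a positive constant plus a nilpotent, hence a square. In a factor with residue field $\cx$, $-1$ is a square by Hensel's lemma, so every element $e=(\frac{e+1}{2})^2-(\frac{e-1}{2})^2$ is a sum of squares. This proves the claim.

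Choosing representatives of degree at most $k^*$, we get $\sigma\in\Sigma[v]_{2k^*}$ with
\[
1+\sigma-C\|G_q\|^2\in I\cap\re[v]_{2k^*}.
\]
By Lemma~\ref{lem:finite}, \eqref{cert} holds with $a=-CG_q$.
\end{proof}

In \eqref{cert}, express $\sigma$ by a Gram matrix and the element of $\mc{J}_{k^*}[\mc{L}_q]$ by the generators. Write each free unknown as a difference of two nonnegative ones, and append these to the Gram matrix as diagonal entries. Comparing coefficients gives
\begin{equation}\label{lmi}
q\in K^*\iff \mc{B}(q,U)=\beta\ \text{ for some } U\succeq0 .
\end{equation}
Here $\beta$ is a constant vector, and the map $\mc{B}$ is affine in $q$ and linear in $U$. The sizes of $U$ and $\beta$ are $D^{O(N^2)}$.

\subsection{The main theorem}
Let $k=k^*$. Besides $w$, we use a tms $W=(W_\alpha)_{|\alpha|\le2k}$ whose terms are symmetric matrices of the size of $U$. Its moment matrix is the block matrix $M_k[W]=(W_{\alpha+\alpha'})_{|\alpha|,|\alpha'|\le k}$. Expand
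\[
\mc{B}(h(x),U)=\sum_{|\gamma|\le2t}x^\gamma\mc{B}_\gamma(U)
\]
with linear maps $\mc{B}_\gamma$. Consider the SDP
\begin{equation}\label{sdp}
\left\{\begin{array}{cl}
\min\limits_{w,W} & \ip{f}{w}\\
\st & \sum_{\gamma}\mc{B}_\gamma(W_{\alpha+\gamma})=w_\alpha\,\beta\quad(|\alpha|\le2k-2t),\\
& M_k[w]\succeq0,\quad M_k[W]\succeq0,\quad L^{(k)}_{c_i}[w]\succeq0\ \ (i=1,\dots,m),\\
& w_0=1,\quad w\perp\mc{E}_k[\mc{L}],\quad W\perp\mc{E}_k[\mc{L}]\ \text{entrywise}.
\end{array}\right.
\end{equation}

\begin{theorem}\label{thm:main}
The SDP \eqref{sdp} has size $D^{O(N^2)}$. For fixed dimensions and degrees, its coefficients are fixed affine functions of the coefficients of $f,c,h,g,b$. Moreover:
\begin{enumerate}
\item[(i)] For every feasible pair $(w,W)$, the tms $w$ is flat and is the moment vector of a probability measure on finitely many feasible points of \eqref{dro}. In particular, \eqref{sdp} is infeasible if \eqref{dro} is.
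\item[(ii)] If \eqref{dro} has a minimizer, then \eqref{sdp} attains its optimal value, this value is $f_{min}$, and all atoms of every optimizer are global minimizers of \eqref{dro}.
\item[(iii)] If the set of minimizers of \eqref{dro} is finite and nonempty, then it is the set of atoms of any optimizer for which $\rank M_k[w]$ is largest.
\end{enumerate}
\end{theorem}
\begin{proof}
The size bound follows from $(4k^*+1)^N=D^{O(N^2)}$. The polynomials $\mc{L}$, $G_{h(x)}$ and $\mc{L}_{h(x)}$ are affine in the input coefficients, and so are all coefficients of \eqref{sdp}.

(i) By Lemma~\ref{lem:atomic}, $w$ is flat and $w=\sum_{a\in\Gamma}w(a)[a]_{2k}$. As in Theorem~\ref{thm:conic}, its atoms lie in $X$. For each real vector $e$, the lemma also applies to the tms $(e^TW_\alpha e)_\alpha$. By polarization,
\[
W_\alpha=\sum_{a\in\Gamma}a^\alpha\,W(a),\qquad W(a)=\ip{e_a^2}{W}\succeq0 .
\]
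The first constraint of \eqref{sdp} therefore says that
\[
\sum_{a\in\Gamma}q(a)\big(\mc{B}(h(a),W(a))-w(a)\beta\big)=0\quad\text{for all }q\in\re[x]_{2k-2t}.
\]
Taking $q=e_a$ gives $\mc{B}(h(a),W(a))=w(a)\beta$. If $w(a)>0$, then \eqref{lmi} with $U=W(a)/w(a)$ shows that $h(a)\in K^*$. So every atom is feasible.

(ii) By (i), $\ip{f}{w}\ge f_{min}$, with equality exactly when all atoms are minimizers. Let $\bar x$ be a minimizer that is a limit critical point of $\mc{L}$ (Proposition~\ref{prop:limit}). By \eqref{lmi}, there is $U\succeq0$ with $\mc{B}(h(\bar x),U)=\beta$. Put $w_\alpha=\bar x^\alpha$ and $W_\alpha=\bar x^\alpha U$. This pair is feasible by Lemma~\ref{lem:vanish}, and its value is $f_{min}$.

(iii) Every minimizer is isolated, so the construction in (ii) applies to each of them. The average of the resulting pairs is an optimizer having all minimizers as atoms. The claim follows because $\rank M_k[w]$ is the number of atoms.
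\end{proof}

\subsection{An algorithm with finite termination}
The order $k^*$ is a worst-case bound. The following algorithm starts at a low order, and whatever it certifies there is already valid. It adds violated constraints one at a time, as in the exchange method of semi-infinite programming.

\begin{algorithm}\label{alg}
Put $k=D$ and $K_0=\emptyset$.
\begin{description}
\item[Step 1] Solve the SDP obtained from \eqref{conic} by replacing $K$ with the finite set $K_0$. If it is infeasible, report that \eqref{dro} is infeasible and stop. If a flat optimizer is found, let $\hat x$ be an atom with the least value of $f$. Otherwise go to Step~3.

\item[Step 2] Put $q=h(\hat x)$ and look for a tms $\hat w$ in $v=(z,\tau)$ with
\begin{equation}\label{inner}
\hat w_0=1,\quad M_k[\hat w]\succeq0,\quad\ip{\|G_q\|^2}{\hat w}=0,\quad\hat w\perp\mc{E}_k[\mc{L}_q].
\end{equation}
If there is none, output $\hat x$ and stop. If a flat solution is found, take an atom $(z,\tau)$ and add $y(z)$ to $K_0$.

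\item[Step 3] Increase $k$ by one and return to Step~1.
\end{description}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Suppose that \eqref{dro} is infeasible or has a minimizer, as is the case when $X$ is compact. If the SDPs are solved exactly, Algorithm~\ref{alg} stops after finitely many loops. It correctly reports infeasibility or outputs a global minimizer.
\end{theorem}
\begin{proof}
The atoms found in Step~2 are real zeros of $G_q$. So each added vector $y$ lies in $K$ and satisfies $y^Th(\hat x)<0$.

If \eqref{dro} has a minimizer, the SDP in Step~1 is feasible with value at most $f_{min}$, by Theorem~\ref{thm:conic}. Hence a report of infeasibility is correct, and $f(\hat x)\le f_{min}$ always holds. If $h(\hat x)\notin K^*$, then \eqref{inner} is feasible by Proposition~\ref{prop:test}(i) and Lemma~\ref{lem:vanish}. As $\hat x\in X$, any output is feasible and thus a minimizer.

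Now let $k\ge k^*$. As in Theorem~\ref{thm:conic}, every feasible $w$ in Step~1 is flat and comes from a probability measure on
\[
\Gamma_0=\{a\in\Gamma:\ y^Th(a)\ge0\text{ for all }y\in K_0\}.
\]
So the feasible set is compact, and it contains an optimizer if it is nonempty. Every solution of \eqref{inner} is flat by Lemma~\ref{lem:atomic}. Thus each loop either stops or removes $\hat x$ from the finite set $\Gamma_0$.
\end{proof}

\section{Constraints that do not depend on the objective}\label{sec:indep}

The constraints of \eqref{nz} do not involve $f$, whereas $\mc{E}_k[\mc{L}]$ does. This difference is forced as soon as SOS-convexity is weakened to convexity. Recall that a \emph{spectrahedral shadow} is an affine image of the solution set of a linear matrix inequality. The next proof uses the local obstruction of Scheiderer \cite{Sch}, in the form given by Fawzi \cite{Fawzi}.

\begin{theorem}\label{thm:neg}
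There are data for \eqref{dro} with $d=2$, with $S$ the unit ball, with $K^*$ a spectrahedral shadow and with $h(\cdot,\xi)$ a concave quartic for every $\xi$, and there are affine objectives $f_\zeta$, $\zeta\in S$, with the following property. Each $f_\zeta$ has minimum $0$ on the feasible set $\Omega$. For any countable family of spectrahedral shadows $\Omega_j\supseteq\Omega$ and almost every $\zeta\in S$, we have $\inf_{\Omega_j}f_\zeta<0$ for all $j$.
\end{theorem}
\begin{proof}
There is a convex quartic form $P$ on some $\re^p$ that is not SOS \cite{Ble,Sau}. It is nonnegative, being convex and even with $P(0)=0$. Collecting the terms of degree at most two in $\xi$, write
\[
P(x-\xi)=P(\xi)-\nabla P(\xi)^Tx+\psi(x)^T[\xi]_2 .
\]
Let the decision vector be $(x,q)$, with no constraints $c_i$. Let $\mc{M}$ consist of all probability measures on $S$, and put
\[
h=(q-\psi(x))^T[\xi]_2,\qquad f_\zeta(x,q)=q^T[\zeta]_2+P(\zeta)-\nabla P(\zeta)^Tx .
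\]
The cone $K^*$ of quadratics nonnegative on $S$ is a spectrahedral shadow by the S-lemma. Since $h=f_\xi(x,q)-P(x-\xi)$, the polynomial $h$ is concave in $(x,q)$, and $f_\zeta\ge0$ on $\Omega$. The points $(x,\psi(x))$ lie in $\Omega$, and $f_\zeta(x,\psi(x))=P(x-\zeta)$. So the minimum of $f_\zeta$ is $0$.

Let $\Omega'=T(\{s:A(s)\succeq0\})$ contain $\Omega$, with $T$ and $A$ affine. After restricting $s$ to the affine hull of the solution set and removing the common kernel, we may assume that $A(s)\succ0$ for some $s$. Choose a semialgebraic map $s(x)$ with $A(s(x))\succeq0$ and $T(s(x))=(x,\psi(x))$. The semialgebraic map $R(x)=A(s(x))^{1/2}$ is real analytic outside a closed set $Z$ of measure zero.

Suppose $\zeta\in S\setminus Z$ and $f_\zeta\ge0$ on $\Omega'$. By semidefinite duality, there are $V\succeq0$ and $\gamma\ge0$ with $f_\zeta(T(s))=\operatorname{tr}(A(s)V)+\gamma$ for all $s$. Hence
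\[
P(x-\zeta)=\|R(x)V^{1/2}\|_F^2+\gamma
\]
is a sum of squares of functions analytic near $\zeta$. The lowest order terms at $\zeta$ express $P$ as a sum of squares of quadratic forms, a contradiction. A countable union of such sets $Z$ has measure zero, which finishes the proof.
\end{proof}

So no objective-independent hierarchy built from semidefinite constraints and the cone $K^*$ is tight for all convex DRO. For a common type of loss, one can keep both objective independence and the order $t$ by allowing a matrix inequality of higher degree in $\xi$. The proof uses an integrated Hessian, as in \cite{HeltonNie}.

\begin{theorem}\label{thm:loss}
Let $P(v)$ be a form of degree $2e$ with $\nabla^2P(v)\succ0$ for all $v\neq0$. There is a symmetric matrix polynomial $Q(v)$ of degree at most $2e$, depending only on $P$, with the following property. Suppose $t\ge e$ and
\[
h(x,\xi)=h_0(x,\xi)-P\big(A(\xi)x+a(\xi)\big)
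\]
with polynomial $A$ and $a$. Suppose $f$, all $-c_i$ and all $-h_0(\cdot,\xi)$, $\xi\in S$, are SOS-convex. Add to \eqref{nz} the constraint
\begin{equation}\label{pmi}
\ip{Q(A(\xi)x+a(\xi))}{w}\succeq0\quad\text{for all }\xi\in S .
\end{equation}
Then the optimal value is $f_{min}$, and $\pi(w^*)$ is a minimizer of \eqref{dro} for every optimizer $w^*$.
\end{theorem}
\begin{proof}
The form $P$ is positive away from $0$. For $\zeta$ with $P(\zeta)=1$, put $\ell(v)=\nabla P(\zeta)^Tv/(2e)$ and $v'=v-\ell(v)\zeta$. Then $\ell(\zeta)=1$ and $\nabla P(\ell(v)\zeta)^Tv'=0$. Taylor's formula gives
\[
P(v)=\ell(v)^{2e}+v'^TH_\zeta(v)v',\qquad
H_\zeta(v)=\int_0^1(1-\tau)\nabla^2P\big(\ell(v)\zeta+\tau v'\big)\,d\tau .
\]
The $H_\zeta$ form a compact subset of the open cone of symmetric matrix forms of degree $2e-2$ that are positive definite away from $0$. So they lie in the convex hull of finitely many members $H_1,\dots,H_J$ of this cone. Let $Q$ be block diagonal with blocks $[v]_e[v]_e^T$ and $H_j(v)\otimes vv^T$. Then $Q(v)\succeq0$ for all $v$, so $w=[x]_{2t}$ satisfies \eqref{pmi}, and the value is at most $f_{min}$.

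Let $\Lambda$ be a linear functional on $\re[v]_{2e}$ with $\Lambda(1)=1$ and $\Lambda(Q)\succeq0$. Choose $\zeta$ such that $\Lambda(v)$ is a multiple of $\zeta$. Since $v'$ is linear in $v$, we have $\Lambda(v'^TH_\zeta v')\ge0$. Applying \eqref{jensen} to $\ell^{2e}$, we get
\[
\Lambda(P)\ge\Lambda(\ell^{2e})\ge\ell(\Lambda(v))^{2e}=P(\Lambda(v)).
\]
For feasible $w$ and $\xi\in S$, apply this to $\Lambda(q)=\ip{q(A(\xi)x+a(\xi))}{w}$. Together with \eqref{jensen} for $-h_0(\cdot,\xi)$, it gives $h(\pi(w),\xi)\ge\ip{h(\cdot,\xi)}{w}$. Integrating against $\mu\in\mc{M}$ shows that $h(\pi(w))\in K^*$. By \eqref{jensen} again, $\pi(w)\in X$ and $f(\pi(w))\le\ip{f}{w}$.
\end{proof}

Theorem~\ref{thm:loss} applies to the example in Theorem~\ref{thm:neg}, because adding a small multiple of $\|x\|^4$ to $P$ keeps it outside the closed SOS cone. If $\xi$ is univariate and $S$ is a compact interval, \eqref{pmi} can be written with semidefinite constraints \cite{DS}.

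\section{Conclusions and discussions}\label{sec:con}

Every polynomial DRO with a moment ambiguity set is equivalent to an explicit semidefinite program, as long as its minimum is attained. With the added constraints, the SOS-convexity, rank one, duality and termination hypotheses of \cite{NZ} are no longer needed. The costs are a higher order and constraints that depend on the objective. The second cost cannot be avoided.

The bound $k^*$ is far too large for computation, and we do not claim that it is sharp. We have run no numerical experiments, so it remains to be seen how early Algorithm~\ref{alg} stops in practice. When the infimum in \eqref{dro} is not attained, Theorem~\ref{thm:main} shows only that the value of \eqref{sdp} is an upper bound. Treating that case, and finding conditions under which an order polynomial in $N$ and $D$ suffices, are natural next questions.

\end{document}
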